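\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sh}{\widehat{\Sigma}}
\newcommand{\Pm}{{\cal P}_m}
\newcommand{\NN}{{\cal N}}
\newcommand{\EE}{{\cal E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\qed}{\hfill\hbox{\rule[-2pt]{3pt}{6pt}}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\title{Exact Minimax Estimation of a Spiked Covariance Matrix through Block-wise Dispersion of Population Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the minimax risk, under Stein's loss, for a $p\times p$ normal covariance matrix which is an unknown multiple of the identity plus a positive semidefinite matrix of rank at most $m$. We show that there is an absolute constant $C$ such that, if $p\ge Cm$, block-wise infinite dispersion of the population eigenvalues is least favorable for every sample size $n>m$. The minimax risk is then given exactly, in finite samples, by a closed formula which extends that of James and Stein. Explicit orthogonally equivariant estimators attain it. Some condition on the dimension is necessary: for one spike, $3\le p\le 7$ and large $n$, the minimax risk strictly exceeds the formula.
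\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a $p$-dimensional observation made up of $m$ latent factors and an independent isotropic error. Its covariance matrix $\Sigma$ belongs to
$$
\Pm=\{\sigma^2I_p+\Phi \mid \sigma^2>0,\ \Phi\ge0,\ \operatorname{rank}\Phi\le m\},
$$
so that its eigenvalues satisfy $\lambda_1\ge\cdots\ge\lambda_m\ge\lambda_{m+1}=\cdots=\lambda_p=\sigma^2$. This is the spiked model of Johnstone (2001), and the model behind probabilistic principal component analysis.

Without a restriction on $\Sigma$, the minimax risk under Stein's loss was found by James and Stein (1961), and Stein (1977) and Dey and Srinivasan (1985) gave an orthogonally equivariant minimax estimator. Takemura and Sheena (2005) related that minimax value to the limit in which all the ratios $\lambda_{k+1}/\lambda_k$ vanish. With the factor model in view, Sheena and Takemura (2006) studied the block-wise limit $\lambda_{m+1}/\lambda_m\to0$. They minimized the limiting risk over the estimators which multiply the sample eigenvalues by constants, and found by simulation that the resulting estimators also behave well far from the limit.

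Is the block-wise limit in fact the hardest case of the factor model, and what is the smallest risk that can be guaranteed over $\Pm$? The argument of James and Stein does not answer this, since $\Pm$ is not preserved by the triangular group. The available results are of other kinds. Donoho, Gavish and Johnstone (2018) found the asymptotically optimal eigenvalue shrinkers when the spikes are fixed and $p/n$ converges, and Ledoit and Wolf (2018) treated general limiting spectra. Cai, Ma and Wu (2015) obtained minimax rates, up to constants, under the spectral norm. Ch\'etelat and Wells (2014) applied unbiased risk estimation to the noise level. Tsukuma and Kubokawa (2015) proved exact results for restrictions under which the best equivariant estimator stays minimax. In the related problem of low-rank matrix denoising, an asymptotic worst-case risk was computed by Gavish and Donoho (2017). We know of no exact minimax result for $\Pm$ with $1\le m\le p-2$.

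Now we state the framework. Let $1\le m<\min(n,p)$, let the columns of the $p\times n$ matrix $X$ be independent $N_p(0,\Sigma)$ vectors, and put $S=XX'$. We allow $n<p$. The loss and the risk of a positive definite estimator are
$$
L(\sh,\Sigma)=\tr(\sh\Sigma^{-1})-\log|\sh\Sigma^{-1}|-p,\qquad R(\sh,\Sigma)=E[L(\sh,\Sigma)].
$$
Put $\nu=n-m$, $q=p-m$, $b_i=n+p+1-2i$, and
\begin{equation}
\label{Rstar}
R^*=\sum_{i=1}^m\bigl\{\log b_i-E[\log\chi^2_{n-i+1}]\bigr\}
+q\bigl\{\log(\nu q)-E[\log\chi^2_{\nu q}]\bigr\}.
\end{equation}
For $q=1$ this is the value of James and Stein. We prove that it is the minimax risk over $\Pm$ whenever $p\ge Cm$. The spikes are arbitrary: they may vanish, coincide, lie at the detection threshold or be of different orders of magnitude. We do not compute $C$, and the case where $m$ is a large fraction of $p$ remains open.

An approximation of the risk with an $o(1)$ error cannot prove such a result, because the margin $R^*-R(\sh,\Sigma)$ of a minimax estimator has infimum zero. We therefore move $\Sigma$ along a path that ends at block-wise infinite dispersion and differentiate a part of the risk along it. After an exact cancellation, each remaining term is at most of the size of the margin. Random matrix theory is needed only at that stage.

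In Subsection \ref{subsec:est} we define the estimators, and in Subsection \ref{subsec:main} we present the main results and prove the lower bound. Subsection \ref{subsec:low} shows that (\ref{Rstar}) fails in low dimensions. Section \ref{sec:risk} proves the upper bounds. The proofs of three lemmas are given in Appendix.

We use the following notation throughout:
$$
b=\nu+q,\qquad \kappa=\sqrt{\nu q},\qquad r=\min(\nu,q),\qquad \gamma=r/\nu=\min(1,q/\nu).
$$
The index $i$ runs over $1,\ldots,m$ and the index $j$ over $m+1,\ldots,p$. The spikes are measured by
$$
\theta_i=\lambda_i/\sigma^2-1,\qquad s_i=\nu\theta_i/\kappa,\qquad u_i=(s_i+3)^{-1}.
$$
The eigenvalues of $S$ are $l=(l_1,\ldots,l_p)$, in decreasing order, with orthonormal eigenvectors $g_1,\ldots,g_p$. Their signs, and the basis of the null space if there is one, are chosen uniformly at random. Matrices are partitioned after the $m$th row and column, and $e_k$ is the $k$th coordinate vector. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

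\section{Minimax Risk}
\subsection{Orthogonally Equivariant Estimators}
\label{subsec:est}
We estimate $\sigma^2$ by $v=\kappa^{-2}\sum_jl_j$ and consider estimators of the form
\begin{equation}
\label{family}
\sh=\sum_i\phi_il_i\,g_ig_i'+vP,\qquad P=\sum_jg_jg_j'.
\end{equation}
The choice $\phi_i=1/b_i$ is denoted by $\sh^{\rm pool}$. It uses the constants of James and Stein in the first block and pools the second block.

The other estimator shrinks the first block further. Fix $0<\delta\le1/25$. The function
$$
z(w)=b+\kappa(w+w^{-1})=\frac{(\nu+\kappa w)(q+\kappa w)}{\kappa w}
$$
decreases on $(0,1]$. Put $w_0=(1+\delta)^{-1/2}$, $z_0=z(w_0)$ and $z_i=\max(l_i/v,z_0)$. Let $w_i\in(0,w_0]$ solve $z(w_i)=z_i$, that is,
$$
2\kappa w_i=z_i-b-\sqrt{(z_i-b)^2-4\kappa^2}.
$$
We define $\sh^\delta$ by (\ref{family}) with
\begin{equation}
\label{phi}
\phi_i=\{b_i+(2+\delta)\kappa w_i\}^{-1}.
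\end{equation}
The index $i$ is called {\it active} if $l_i/v>z_0$.

Suppose that $p/n\to c$, that $\sigma^2=1$, and that $m$ and $\theta_i>\sqrt c$ are fixed. With $\delta$ set to zero, $\phi_il_i$ tends to $\lambda_i(\theta_i+c)/(\theta_i+c\theta_i+2c)$, which is the optimal shrinker of Donoho, Gavish and Johnstone (2018) for Stein's loss. Thus (\ref{phi}) is a finite-sample modification of their rule.

\subsection{Main Results}
\label{subsec:main}
\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge1$, $p\ge Cm$ and $n>m$,
$$
\inf_{\sh}\sup_{\Sigma\in\Pm}R(\sh,\Sigma)=R^*.
$$
The infimum is over all estimators, and it is attained by $\sh^{1/25}$ or by $\sh^{\rm pool}$.
\end{theorem}

This follows from the next two theorems, which also show that block-wise infinite dispersion is least favorable.

\begin{theorem}
\label{thm:lower}
For all $m<\min(n,p)$, every estimator $\sh$ and every $K\ge1$,
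$$
\sup\{R(\sh,\Sigma)\mid\Sigma\in\Pm,\ \lambda_m\ge K\lambda_{m+1}\}\ge R^*.
$$
\end{theorem}

\begin{theorem}
\label{thm:upper}\
\begin{itemize}
\item[{\rm 1}] For each $0<\delta\le1/25$ there is $C_1(\delta)$ such that, if $\min(n,p)\ge C_1(\delta)m$,
\begin{equation}
\label{margin}
R(\sh^\delta,\Sigma)\le R^*-\frac{\gamma}{500}\sum_iu_i^2\qquad\mbox{for all }\Sigma\in\Pm.
\end{equation}
\item[{\rm 2}] There is an absolute constant $C_2$ such that, if $m<n$ and $p\ge C_2n$, then $R(\sh^{\rm pool},\Sigma)<R^*$ for all $\Sigma\in\Pm$.
\end{itemize}
\end{theorem}

To deduce Theorem \ref{thm:main}, take $C_1=C_1(1/25)\ge2$, $C_2\ge2$ and $C=C_1C_2$. Part 1 applies if $n\ge C_1m$, and part 2 applies otherwise. Theorem \ref{thm:upper} is proved in Section \ref{sec:risk}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.}\quad
Suppose that the supremum, $\bar R$, is finite. Let ${\cal T}$ be the group of lower triangular matrices $T$ with positive diagonal for which $T_{22}=\sigma I_q$ with some $\sigma>0$. For $T\in{\cal T}$ put
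$$
\Sigma_\epsilon=TT'+\epsilon^2\sigma^2\diag(I_m,0),\qquad D_\epsilon=\diag(\epsilon I_m,I_q).
$$
The matrix $D_\epsilon^{-1}\Sigma_\epsilon D_\epsilon^{-1}$ lies in $\Pm$, and its $m$ spikes diverge as $\epsilon\to0$. By invariance of the loss, $\sh_\epsilon(X)=D_\epsilon\sh(D_\epsilon^{-1}X)D_\epsilon$ satisfies $R(\sh_\epsilon,\Sigma_\epsilon)\le\bar R$ for small $\epsilon$.

Since $\tr(M\Sigma^{-1})\le2L(M,\Sigma)+2p$, we have $L(M,\Sigma_0)\le(1+o(1))L(M,\Sigma_\epsilon)+o(1)$ uniformly in $M>0$. The ratio of the densities of $X$ under $\Sigma_\epsilon$ and $\Sigma_0$ tends to one uniformly on every ball $B$. Hence
$$
\limsup_{\epsilon\to0}E_{TT'}[L(\sh_\epsilon,TT')1_B(X)]\le\bar R\qquad\mbox{for all }T\in{\cal T}.
$$
In particular $\sh_\epsilon$ is bounded in $L^1(B)$ as $\epsilon\to0$. By Koml\'os (1967), an $L^1$-bounded sequence has a subsequence all of whose subsequences have almost everywhere convergent Ces\`aro means. A diagonal argument gives such a limit $\sh_0$ on the whole sample space. Convexity of the loss and Fatou's lemma yield $R(\sh_0,TT')\le\bar R$ for all $T\in{\cal T}$.

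In the model $\{TT'\mid T\in{\cal T}\}$, a sufficient and equivariant statistic $\widehat T\in{\cal T}$ is given by
$$
\widehat T_{11}\widehat T_{11}'=S_{11},\qquad
\widehat T_{21}\widehat T_{11}'=S_{21},\qquad
\widehat T_{22}=\{\tr(S_{22}-S_{21}S_{11}^{-1}S_{12})\}^{1/2}I_q.
$$
The group is solvable, so the best equivariant estimator is minimax in this model (Kiefer (1957)). Equivariant estimators have the form $\widehat TM\widehat T'$ with constant $M$. At $T=I_p$, Bartlett's decomposition gives $E[\widehat T'\widehat T]=\diag(b_1,\ldots,b_m,\nu qI_q)$. The best $M$ is the inverse of this matrix, and its risk is $\log|E[\widehat T'\widehat T]|-E[\log|\widehat T'\widehat T|]=R^*$. Therefore $\bar R\ge R^*$.
\qed

We add two remarks. First, the minimax estimators can be made to take values in $\Pm$. By (\ref{ward}) below, $E[g_k'\Sigma^{-1}g_k\mid l]$ is nondecreasing in $k$. As in Sheena and Takemura (1992), replacing the estimated eigenvalues by their decreasing isotonic regression then does not increase the risk, and it leaves the last $q$ of them equal.

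Second, for $m=1$ and $n\ge p$, the set $\Pm$ is the model for which Sheena and Takemura (2006) derived their estimator $\sh^{MA_1}$. Let $\tilde d_j$ be the ordered eigenvalues of a $W_q(\nu,I_q)$ matrix divided by their sum, of which they are independent. The limiting risk of $\sh^{MA_1}$ is $R^*+\sum_j(\log E[\tilde d_j]-E[\log\tilde d_j])$. For $p\ge C$ this exceeds the minimax risk, by Jensen's inequality.

\subsection{Low Dimensions}
\label{subsec:low}
The lower bound of Theorem \ref{thm:lower} is attained when $q=1$ and when $p\ge Cm$. It is not always attained in between.

\begin{theorem}
\label{thm:low}
If $m=1$ and $3\le p\le7$, the minimax risk over $\Pm$ is strictly larger than $R^*$ for all sufficiently large $n$.
\end{theorem}

The proof uses a curvature correction to the van Trees inequality. For second-order expansions of Bayes risks on manifolds, see Butler and Levit (2007). We derive the one-sided bound that we need.

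\medskip
\proof
Give the symmetric matrices the trace inner product, with norm $|\cdot|$. Consider the manifold ${\cal M}=\{cI_p+sxx'\mid c\in\mathbb R,\ s>0,\ \|x\|=1\}$, of dimension $p+1$. We observe $M+W$, where $M\in{\cal M}$ and $W$ is standard normal. We first construct a compactly supported prior whose Bayes risk for squared error exceeds $p+1$.

At $x=e_1$ the normal space consists of the traceless matrices in the $(2,2)$ block. The second fundamental form $\II$ vanishes in the directions of $c$ and $s$. On the unit tangent vectors $(e_1e_j'+e_je_1')/\sqrt2$ and $(e_1e_k'+e_ke_1')/\sqrt2$, its value is the normal component of $(e_je_k'+e_ke_j')/(2s)$. Hence $\II$ has trace zero, and
$$
|\II|^2=\frac{(q-1)(q+2)}{2s^2}=\frac{q(q-1)(q+2)}{2(q+1)\varrho^2},\qquad\varrho=s\sqrt{q/p}.
$$
The manifold is the product of a line and a cone with radial volume element $\varrho^qd\varrho$. Consider prior densities $\pi=\psi^2$, with $\psi$ smooth and compactly supported, and put $I(\pi)=4\int|\nabla\psi|^2$. The constant in Hardy's inequality is sharp, so $I(\pi)/E[\varrho^{-2}]$ can be made arbitrarily close to $(q-1)^2$. For $2\le q\le6$ we have $3q(q+2)>4(q^2-1)$. Thus we can choose $\pi$ with $\frac32E|\II|^2>I(\pi)$. Dilate this prior by a large factor $h$, which multiplies both sides by $h^{-2}$.

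Below, derivatives are taken along ${\cal M}$ with the observation held fixed, and $W_T$ is the tangential part of $W$. For a field $K$ of linear maps from the tangent space to the symmetric matrices, put $\xi_K=\operatorname{div}K+K(W_T+\nabla\log\pi)$. Integration by parts gives $E\langle\Psi,\xi_K\rangle=-E\langle d\Psi,K\rangle$. If $\iota$ is the inclusion of the tangent space, every estimator therefore satisfies
$$
E|\widehat M-M|^2\ge2E\langle\widehat M-M,\xi_K\rangle-E|\xi_K|^2=2E\langle\iota,K\rangle-E|\xi_K|^2.
$$
Define the traceless operator ${\cal S}$ on the tangent space by $\langle{\cal S}e,f\rangle=\langle\II(e,f),W\rangle$. Take $K=\iota+K_1$ with $K_1e={\cal S}e+\frac12\II(e,W_T)$. Since $\II$ has trace zero,
$$
\langle\iota,K\rangle=p+1,\qquad \xi_\iota=W_T+\nabla\log\pi,\qquad
\xi_{K_1}={\cal S}W_T+\tfrac12\II(W_T,W_T)+O(h^{-2}),
$$
where the remainder is measured in $L^2$. Thus $E|\xi_\iota|^2=p+1+I(\pi)$ and $E|\xi_{K_1}|^2=\frac32E|\II|^2+O(h^{-3})$. The leading part of $\xi_{K_1}$ has mean zero given $M$, so $E\langle\nabla\log\pi,\xi_{K_1}\rangle=O(h^{-3})$. From $dW_T(e)=-e+{\cal S}e+\II(e,W_T)$ we obtain $E\langle W_T,\xi_{K_1}\rangle=-\frac32E|\II|^2$. Consequently
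$$
E|\widehat M-M|^2\ge p+1+\tfrac32E|\II|^2-I(\pi)+O(h^{-3})>p+1
$$
for a large $h$, which we now fix.

Give $\Sigma=I_p+\sqrt{2/n}\,M$ the induced prior, which is supported in $\Pm$ for large $n$. The Bayes estimator is $E[\Sigma^{-1}\mid S]^{-1}$. Since $M$ is bounded, its loss equals $n^{-1}|E[M\mid S]-M|^2+O(n^{-3/2})$ uniformly. By Stirling's formula and Scheff\'e's lemma, $(M,\sqrt{n/2}\,(S/n-I_p))$ converges in total variation to $(M,M+W)$. Hence $n$ times the Bayes risk has a limit greater than $p+1$. On the other hand, $E[\log\chi^2_k]=\log k-k^{-1}+O(k^{-2})$ gives $nR^*\to p+1$.
\qed

\section{Evaluation of the Risks}
\label{sec:risk}
\subsection{Basic Identities}
By equivariance we assume $\sigma^2=1$ and $\Sigma=\diag(\Lambda,I_q)$, where $\Lambda=I_m+\Theta$ and $\Theta=\diag(\theta_i)$. Write $X=\Sigma^{1/2}Z$ with a standard normal matrix $Z$. Let $Z_1$ consist of its first $m$ rows and $Z_2$ of the others. The nonzero eigenvalues of $ZZ'$ are $\mu_1\ge\cdots\ge\mu_{m+r}$. Put
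$$
A=I_p-\Sigma^{-1},\qquad a_{kk'}=g_k'Ag_{k'},\qquad
t_{ik}=\frac{l_k}{l_i-l_k}\quad(i<k),\qquad\rho_i=\sum_jt_{ij},
$$
and $t_*=t_{m,m+1}$. Note that $0\le A\le I_p$ and $0\le t_{ij}\le t_*$. If $f_i$ is the $i$th right singular vector of $X$, then
\begin{equation}
\label{Mii}
l_i(1-a_{ii})=\|Zf_i\|^2\le\mu_1.
\end{equation}

\begin{lem}
\label{lem:id}
For $k\ne k'$,
\begin{equation}
\label{ward}
E[a_{kk}-a_{k'k'}\mid l]=(l_k-l_{k'})E[a_{kk'}^2\mid l].
\end{equation}
If each $\phi_i(l)$ is bounded and Lipschitz in $\log l_i$, then
\begin{equation}
\label{stein}
E\sum_i\phi_il_i(1-a_{ii})
=E\Bigl[\sum_i\Bigl\{\phi_i(b_i+2\rho_i)+2l_i\frac{\partial\phi_i}{\partial l_i}\Bigr\}
+2\sum_{i<k\le m}t_{ik}(\phi_i-\phi_k)\Bigr].
\end{equation}
Moreover, whatever $\Theta$ is,
\begin{equation}
\label{gap}
\|t_*\|_{3/2}\le m\|(\mu_1-b)_+\|_{3/2}.
\end{equation}
\end{lem}
The proof is given in Appendix. Formula (\ref{stein}) is the identity of Stein (1977) and Haff (1979).

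Let $\Pi_0$ be the projection of $\mathbb R^n$ onto the kernel of $Z_1$, and put $v_\infty=\kappa^{-2}\tr(\Pi_0Z_2'Z_2)$. Then $\kappa^2v_\infty\sim\chi^2_{\nu q}$. The number $\kappa^2v$ is the sum of the $\nu$ smallest eigenvalues of $X'X=Z'Z+Z_1'\Theta Z_1$. By the variational formula for this sum, $v$ increases with $\Theta$, satisfies $v\le v_\infty$, and tends to $v_\infty$ as $\theta_m\to\infty$. With $f(x)=x-1-\log x$,
\begin{equation}
\label{Rstar2}
R^*=\sum_i\log b_i-E[\log|Z_1Z_1'|]+qE[f(v_\infty)].
\end{equation}
With $\alpha=\tr(PA)\ge0$, the loss of (\ref{family}) is
\begin{equation}
\label{loss}
\sum_i\{\phi_il_i(1-a_{ii})-1-\log\phi_i\}+qf(v)-v\alpha-\sum_i\log l_i+\log|\Sigma|.
\end{equation}

\subsection{Risk along a Path of Dispersion}
Suppose $\theta_m>0$. Let $E_\tau$ denote the expectation when $\Theta$ is replaced by $e^\tau\Theta$, $\tau\ge0$. Define
$$
Q=\tr(PA)^2,\qquad Y=\sum_jl_ja_{jj},
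$$
$$
D_1=\frac{\alpha Y}{\kappa^2}+2v\alpha\sum_{i\ {\rm active}}\frac1{l_i-l_{m+1}},\qquad
D_2=\frac{v-1}{\nu v}(Y-\nu v\alpha),
$$
and, with $\phi_i$ given by (\ref{phi}),
\begin{align}
\Xi={}&\sum_i\Bigl\{\phi_i(b_i+2\rho_i)-1-\log(b_i\phi_i)-\frac{2(q+\rho_i)}{z_i}\Bigr\}\nonumber\\
&+2\sum_il_i\frac{\partial\phi_i}{\partial l_i}+2\sum_{i<k\le m}t_{ik}(\phi_i-\phi_k).\label{Xi}
\end{align}
The following inequality is the central step. It holds for all $n$, $p$ and $m$.

\begin{lem}
\label{lem:path}
If the last integral below is finite, then
$$
R(\sh^\delta,\Sigma)-R^*\le E[\Xi]-\int_0^\infty E_\tau[vQ]\,d\tau
+\int_0^\infty\bigl(E_\tau[D_1]+|E_\tau[D_2]|\bigr)d\tau.
$$
\end{lem}

\proof
Put
$$
F=2\sum_{i,j}\frac{1+t_{ij}}{z_i},\qquad
H=qf(v)-v\alpha-\sum_i\log l_i+\log|\Sigma|+F.
$$
By (\ref{stein}) and (\ref{loss}), the risk is $E[\Xi]+E[H]+\sum_i\log b_i$.

Keep $Z$ fixed and let $\tau$ vary. As $\tau\to\infty$, $F$ tends to zero almost surely, and it is bounded in $L^{3/2}$ by (\ref{gap}). Also $\prod_il_i\ge|S_{11}|=|\Sigma||Z_1Z_1'|$, and $E_\tau[f(v)]\to E[f(v_\infty)]$ by dominated convergence. Hence (\ref{Rstar2}) gives
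\begin{equation}
\label{Hlim}
\limsup_{\tau\to\infty}E_\tau[H]\le R^*-\sum_i\log b_i.
\end{equation}

Matrices of full rank with a repeated singular value have codimension two. Thus, for almost every $Z$, the nonzero eigenvalues remain simple along the whole path. Denote the derivative in $\tau$ by a dot. From $\dot\Sigma=\Sigma-I_p$ we have $\dot S=(AS+SA)/2$ and $\dot A=A-A^2$. Therefore
$$
\dot l_k=l_ka_{kk},\qquad\dot v=\frac Y{\kappa^2}\ge0,\qquad
g_i'\dot Pg_j=-\frac{l_i+l_j}{2(l_i-l_j)}a_{ij},
$$
$$
\dot\alpha=\alpha-Q-2\sum_{i,j}(1+t_{ij})a_{ij}^2,\qquad
\frac d{d\tau}\Bigl(\log|\Sigma|-\sum_i\log l_i\Bigr)=\alpha.
$$
It follows that
\begin{equation}
\label{dH}
\frac d{d\tau}(H-F)=vQ+D_2-\frac{\alpha Y}{\kappa^2}+2v\sum_{i,j}(1+t_{ij})a_{ij}^2.
\end{equation}
Next, $\dot t_{ij}=-l_it_{ij}(a_{ii}-a_{jj})/(l_i-l_j)$. For almost every $\tau$, the derivative of $1/z_i$ is $(\dot v-va_{ii})/l_i$ if $i$ is active and zero otherwise. Applying (\ref{ward}) to both contributions, we obtain
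\begin{equation}
\label{dF}
\frac d{d\tau}E_\tau[F]=E_\tau\Bigl[-2\sum_{i,j}\frac{l_i}{z_i}t_{ij}a_{ij}^2
+2\sum_{i\ {\rm active}}\sum_j\Bigl(\frac{\dot v-va_{jj}}{l_i-l_j}-va_{ij}^2\Bigr)\Bigr].
\end{equation}

We use (\ref{dH}) and (\ref{dF}) in integrated form over bounded intervals. All the terms on their right-hand sides are bounded by a constant times $(1+\tr S)(1+t_*)$, which is integrable by (\ref{gap}). To justify (\ref{dF}), first replace $t_{ij}$ in $F$ by $\min(t_{ij},K)$, so that its derivative is bounded. Then apply (\ref{ward}), and let $K\to\infty$ by dominated convergence.

Since $l_i/z_i\le v$, the total coefficient of each $a_{ij}^2$ in (\ref{dH}) and (\ref{dF}) is nonnegative. Discarding these terms and the term with $\dot v$ in (\ref{dF}), we find
$$
\frac d{d\tau}E_\tau[H]\ge E_\tau[vQ+D_2-D_1].
$$
Integration and (\ref{Hlim}) complete the proof.
\qed

\subsection{The Case $\min(n,p)\ge C_1m$}
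\label{subsec:first}
Suppose that part 1 of Theorem \ref{thm:upper} is false for some $\delta$. Then (\ref{margin}) fails along a sequence of $(n,p,m,\Theta)$ with $m/r\to0$. The risk is lower semicontinuous in $\Sigma$ by Fatou's lemma, so we may assume $\theta_m>0$. Passing to a subsequence, we may also assume that $r/\kappa$ converges, and that either $q\le\nu$ throughout or $q>\nu$ throughout.

In this subsection and in Appendix, $\NN$ denotes a nonnegative function of $Z$ alone with $\limsup\|\NN\|_k<\infty$ for every $k$. Similarly $\EE$ denotes one with $\|\EE\|_k\to0$ for every $k$. Both may change from line to line. A product $\NN\EE$ is of type $\EE$, and so is any $\NN$ that tends to zero in probability. Constants $C$ may depend on $\delta$. All the bounds below, including the $o(1)$ terms, are uniform in $\Theta$ and hence in $\tau$.

We need two technical lemmas, whose proofs are given in Appendix.

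\begin{lem}
\label{lem:values}\
\begin{itemize}
\item[{\rm 1}] We have $|v-1|\le\NN m/\kappa$, $1/v\le\NN$ and $l_m\ge b+(2-\EE)\kappa$. Every nonzero $l_j$ satisfies $|l_j-b|\le(2+\EE)\kappa$.
\item[{\rm 2}] $u_i/(1+\EE)\le w_i\le(7+\EE)u_i$.
\item[{\rm 3}] There is a random variable $J$, depending on $\Theta$, with $\|J\|_{4/3}\le C$, such that for every active $i$
$$
\frac{\kappa v}{l_i-l_{m+1}}\le Jw_i,\qquad
\rho_i-\kappa w_i\le\EE J\,\frac{rz_iw_i^3}{\kappa}.
$$
\end{itemize}
\end{lem}

\begin{lem}
\label{lem:vectors}
Let $\omega_i=\min(s_i,1/s_i)$. Then
$$
Y\le\NN\kappa\sum_i\omega_i,\qquad
\alpha\le\NN\frac\kappa\nu\sum_i\omega_i,\qquad
Q\le\NN\frac q\nu\sum_i\omega_i^2.
$$
If $q\le\nu$, then also
$$
E[vQ]\ge(1-o(1))\,\gamma\sum_i\frac{s_i^2}{4(s_i+3)^4}.
$$
\end{lem}

We now evaluate the terms in Lemma \ref{lem:path}.

\medskip
\noindent{\it Step 1: the term $E[\Xi]$.}\quad
Since $r/b\le\gamma$ and $\kappa/b\le\sqrt\gamma$,
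\begin{equation}
\label{small}
m/b=o(\gamma),\qquad m\kappa/b^2=o(\gamma^{3/2}).
\end{equation}
Using $(q+\kappa w_i)/z_i=\kappa w_i/(\nu+\kappa w_i)$, write the $i$th term in the first line of (\ref{Xi}) as
\begin{align}
&\Bigl\{\log\Bigl(1+\frac{2\kappa w_i}{b_i}\Bigr)-\frac{2\kappa w_i}{\nu+\kappa w_i}\Bigr\}
+\Bigl\{\log(1+\epsilon_i)-\frac{\epsilon_i}{1+\epsilon_i}\Bigr\}\nonumber\\
&\qquad+2(\phi_i-z_i^{-1})(\rho_i-\kappa w_i),\label{three}
\end{align}
where $\epsilon_i=\delta\kappa w_i/(b_i+2\kappa w_i)$.

Put $c=q/\nu$ and $x=\sqrt c\,w_i$. We have $b_i\ge b$, $1+c+2x\ge(1+x)^2$, and $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$. Thus the first term of (\ref{three}) is at most
$$
\frac{2x}{\sqrt{(1+c)(1+c+2x)}}-\frac{2x}{1+x}
\le-\frac{2x}{1+x}\Bigl(1-\frac1{\sqrt{1+c}}\Bigr)\le-\frac14\gamma^{3/2}w_i.
$$
The second term is at most $\epsilon_i^2/2\le\delta^2\gamma w_i^2/2$.

For the third term, suppose first that $\phi_i\le1/z_i$. This includes every inactive $i$, because $z_0=b+(2+\delta)\kappa w_0$. From $w_i\le w_0$ we have $1/\phi_i\le z_i+2m$. As $\rho_i\ge0$, the term is at most $4m\kappa w_i/b^2$. Otherwise $i$ is active and
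$$
0<\phi_i-\frac1{z_i}\le\frac{z_i-b}{bz_i}\le\frac{2\kappa}{bz_iw_i}.
$$
Part 3 of Lemma \ref{lem:values} then bounds the term by $\EE J\gamma w_i^2$.

Consider the second line of (\ref{Xi}). For $i<k\le m$ we have $\phi_i-\phi_k\le3\kappa(w_k-w_i)/b^2$. This bound is zero unless $z_i>z_k$, in which case
$$
t_{ik}\le\frac{z_k}{z_i-z_k},\qquad z_i-z_k=\frac{\kappa(w_k-w_i)(1-w_iw_k)}{w_iw_k}.
$$
Hence $t_{ik}(\phi_i-\phi_k)\le Cz_kw_iw_k/b^2$. Differentiation gives in the same way $l_i\partial\phi_i/\partial l_i\le Cz_iw_i^2/b^2$. Since $z_kw_k\le bw_k+2\kappa$, the second line of (\ref{Xi}) is at most
$$
C\frac mb\sum_iw_i^2+C\frac{m\kappa}{b^2}\sum_iw_i.
$$
By H\"older's inequality, $E[\EE J]=o(1)$. Combining these bounds with (\ref{small}) and part 2 of Lemma \ref{lem:values}, we obtain
\begin{equation}
\label{static}
E[\Xi]\le-\Bigl(\frac14-o(1)\Bigr)\gamma^{3/2}\sum_iu_i
+\Bigl(\frac{49\delta^2}2+o(1)\Bigr)\gamma\sum_iu_i^2.
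\end{equation}

\medskip
\noindent{\it Step 2: the term $D_1$.}\quad
Let $\omega_i(\tau)$ be the value of $\omega_i$ at $e^\tau s_i$, while $s_i$ and $u_i$ keep their values at $\tau=0$. Direct calculation gives
\begin{equation}
\label{omega}
\omega_i(\tau)\le4u_i,\qquad\int_0^\infty\omega_i(\tau)\,d\tau\le6u_i.
\end{equation}
Lemmas \ref{lem:values} and \ref{lem:vectors} imply $E_\tau[D_1]\le C\nu^{-1}(\sum_i\omega_i(\tau))(\sum_iu_i)$. Therefore
\begin{equation}
\label{D1}
\int_0^\infty E_\tau[D_1]\,d\tau\le\frac C\nu\Bigl(\sum_iu_i\Bigr)^2
\le\frac{Cm}\nu\sum_iu_i^2=o(1)\,\gamma\sum_iu_i^2.
\end{equation}

\medskip
\noindent{\it Step 3: conclusion for $q>\nu$.}\quad
Here $\gamma=1$ and $r=\nu$. The same lemmas give $|D_2|\le\NN(m/\nu)\sum_i\omega_i(\tau)$, so the integral of $|E_\tau[D_2]|$ is $o(1)\sum_iu_i$. Since $u_i\ge3u_i^2$, Lemma \ref{lem:path}, (\ref{static}) and (\ref{D1}) yield
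$$
R(\sh^\delta,\Sigma)-R^*\le-\Bigl(\frac34-\frac{49\delta^2}2-o(1)\Bigr)\sum_iu_i^2.
$$
This contradicts the failure of (\ref{margin}).

\medskip
\noindent{\it Step 4: conclusion for $q\le\nu$.}\quad
Now all the $l_j$ are positive, and their average is $\nu v$. By (\ref{ward}),
$$
0\le E[Y-\nu v\alpha\mid l]=\frac1q\sum_{m<j<k}(l_j-l_k)^2E[a_{jk}^2\mid l]
\le\frac{(l_{m+1}-l_p)^2}{2q}E[Q\mid l].
$$
Consequently
$$
|E_\tau[D_2]|\le E_\tau\Bigl[\frac{|v-1|}v\,\frac{(l_{m+1}-l_p)^2}{2\kappa^2}\,Q\Bigr]
\le o(1)\,\gamma\sum_i\omega_i(\tau)^2.
$$
By (\ref{omega}), its integral is $o(1)\gamma\sum_iu_i^2$. On the other hand, $u_i\le1/3$ gives
$$
\int_{s_i}^\infty\frac{s\,ds}{4(s+3)^4}=\frac{u_i^2}8-\frac{u_i^3}4\ge\frac{u_i^2}{24}.
$$
Lemmas \ref{lem:path} and \ref{lem:vectors}, with (\ref{static}) and (\ref{D1}), now yield
$$
R(\sh^\delta,\Sigma)-R^*\le-\Bigl(\frac1{24}-\frac{49\delta^2}2-o(1)\Bigr)\gamma\sum_iu_i^2.
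$$
Since $1/24-49/1250>1/500$, this is again a contradiction. Part 1 of Theorem \ref{thm:upper} is proved.
\qed

\subsection{The Case $p\ge C_2n$}
We prove part 2 of Theorem \ref{thm:upper}. Assume that $q/n$ is larger than a suitable absolute constant. Condition on $Z_1$ and rotate $\mathbb R^n$ so that
$$
X'X=qI_n+\Delta+B_1,\qquad\Delta=Z_2'Z_2-qI_n,\qquad B_1=\diag(d_1,\ldots,d_m,0,\ldots,0),
$$
where $d_1\ge\cdots\ge d_m$ are the eigenvalues of $S_{11}$. The matrix $Z_2$ is still standard normal. Let $\Pi$ be the spectral projection of $X'X$ for its $\nu$ smallest eigenvalues, and put $D=\tr\{\Delta(\Pi_0-\Pi)\}$. Since $\tr(\Pi Z_2'Z_2)=\kappa^2v_\infty-D$, we have, using (\ref{Mii}),
$$
0\le v_\infty-v\le D/\kappa^2,\qquad
\sum_il_i(1-a_{ii})\le\tr(Z'Z)-\kappa^2v_\infty+D.
$$
As $\sum_ib_i=np-\kappa^2$, identity (\ref{stein}) with $\phi_i=1$ gives $2E\sum_i\rho_i\le E[D]$. For $\phi_i=1/b_i$ the last sum in (\ref{stein}) is nonpositive. By convexity, $f(v)-f(v_\infty)\le v^{-1}(1-v)(v_\infty-v)$. Hence (\ref{Rstar2}) and (\ref{loss}) imply
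\begin{equation}
\label{pool}
R(\sh^{\rm pool},\Sigma)-R^*\le
E\Bigl[\frac Dq+\frac{qD}{\kappa^2v}\Bigl(|1-v_\infty|+\frac D{\kappa^2}\Bigr)\Bigr]
-E\sum_i\log\frac{l_i}{d_i}.
\end{equation}

Put
$$
\Gamma=(I_n+B_1/\sqrt{nq})^{-1/2},\qquad x_i=\Gamma_{ii}^2,\qquad V=\sum_ix_i,\qquad\eta=1+2\|\Delta\|/\sqrt{nq}.
$$
Then $\|\Gamma\|=1$ and $\tr\Gamma^2=\nu+V\le n$. By Koltchinskii and Lounici (2017), for any fixed positive semidefinite $\Gamma$ of norm one, the $L^k$ norm of $\|\Gamma\Delta\Gamma\|$ is at most $C_k(\sqrt{q\tr\Gamma^2}+\tr\Gamma^2)$. In our case this is at most $C_k\sqrt{q(\nu+V)}$. The same result gives $\|\eta\|_k\le C_k$.

The $\nu$ smallest eigenvalues of $X'X$ lie within $\|\Delta\|$ of $q$. Thus $\|\Pi B_1\|\le2\|\Delta\|$, which gives $\|\Pi\Gamma^{-2}\|\le\eta$ and $\|\Pi e_i\|\le\eta x_i$. We bound $D$ in two ways. First,
$$
D\le\|\Gamma\Delta\Gamma\|\tr\{\Gamma^{-2}(\Pi_0+\Pi)\}\le2\eta\nu\|\Gamma\Delta\Gamma\|.
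$$
Second, the diagonal blocks of $\Pi_0-\Pi$ are $-\Pi_{11}$ and $I_\nu-\Pi_{22}$. Both $\Pi_{11}$ and $I_\nu-\Pi_{22}$ are positive semidefinite with trace $\sum_i\|\Pi e_i\|^2$. Treating the diagonal and off-diagonal blocks separately, we get
\begin{align*}
D&\le\|\Gamma\Delta\Gamma\|\sum_i(x_i^{-1}+1)\|\Pi e_i\|^2+2\sum_i\|\Pi e_i\|\,\|\Pi_0\Delta e_i\|\\
&\le2\eta^2V\|\Gamma\Delta\Gamma\|+2\eta\sum_ix_i\|\Pi_0\Delta e_i\|.
\end{align*}
Here $\|\Pi_0\Delta e_i\|^2$ is a product of independent $\chi^2_q$ and $\chi^2_\nu$ variables. Conditionally on $Z_1$, therefore,
$$
\|D\|_k\le C_k\sqrt{q(\nu+V)}\,\min(\nu,V).
$$

We also have $\|1-v_\infty\|_k\le C_k/\kappa$. Moreover $v\ge\lambda_{\min}(Z_2'Z_2)/q$, so $\|1/v\|_4\le C$ by fact (b) of Appendix \ref{app:values}. By H\"older's inequality, the first expectation in (\ref{pool}), given $Z_1$, is at most
$$
C\Bigl(\frac{\|D\|_4}q+\frac{\|D\|_4}{\nu^{3/2}q^{1/2}}+\frac{\|D\|_4^2}{\nu^2q}\Bigr)\le C'V,
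$$
as is seen by considering $V\le\nu$ and $V>\nu$ separately. The constant $C'$ is absolute.

Finally, $l_i\ge d_i+\lambda_{\min}(Z_2'Z_2)$, and $\lambda_{\min}(Z_2'Z_2)\ge q/2$ with probability at least $1/2$. Concavity of the logarithm gives $\log(1+q/(2d_i))\ge x_i\log(1+\frac12\sqrt{q/n})$. Thus
$$
R(\sh^{\rm pool},\Sigma)-R^*\le\Bigl\{C'-\frac12\log\Bigl(1+\frac12\sqrt{q/n}\Bigr)\Bigr\}E[V],
$$
which is negative when $q/n$ is large.
\qed

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:id}}
With respect to Lebesgue measure and Haar measure, the joint density of $(l_1,\ldots,l_{m+r})$ and $(g_1,\ldots,g_p)$ is proportional to
$$
\prod_{k\le m+r}l_k^{(|n-p|-1)/2}\prod_{k<k'\le m+r}(l_k-l_{k'})\,
\exp\Bigl\{-\frac12\sum_kl_k(1-a_{kk})\Bigr\}.
$$
See Uhlig (1994) for $n<p$. Under a rotation of the pair $(g_k,g_{k'})$, the derivatives of $a_{kk}$, $a_{k'k'}$ and $a_{kk'}$ are $2a_{kk'}$, $-2a_{kk'}$ and $a_{k'k'}-a_{kk}$. The derivative of $a_{kk'}$ times the density has Haar integral zero, which is (\ref{ward}).

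The density vanishes at both ends of the range of $l_i$. Integration by parts gives
$$
E[\phi_il_i(1-a_{ii})]=E\Bigl[\phi_i\Bigl(|n-p|+1+2\sum_{k\le m+r,\,k\ne i}\frac{l_i}{l_i-l_k}\Bigr)+2l_i\frac{\partial\phi_i}{\partial l_i}\Bigr].
$$
The ratio $l_i/(l_i-l_k)$ equals $1+t_{ik}$ for $k>i$ and $-t_{ki}$ for $k<i$. Summing over $i$ gives (\ref{stein}).

For (\ref{gap}), take every $\phi_i$ equal to $\psi=\min(t_*,K)^{1/2}$. We have $2l_m\partial\psi/\partial l_m\ge-\psi(1+t_*)$, $\sum_ib_i\ge mb+1$ and $\sum_i\rho_i\ge t_*$. Then (\ref{Mii}) and (\ref{stein}) give
$$
E[\psi^3]\le E[\psi t_*]\le mE[\psi(\mu_1-b)_+]\le m\|\psi\|_3\|(\mu_1-b)_+\|_{3/2}.
$$
Divide by $\|\psi\|_3$ and let $K\to\infty$.

\subsection{Proof of Lemma \ref{lem:values}}
\label{app:values}
We use the following facts about a $k\times K$ standard normal matrix $G$ with $k\le K$.
\begin{itemize}
\item[(a)] With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt k+x$ of $\sqrt K$ (Davidson and Szarek (2001)).
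\item[(b)] Each moment of $K/\lambda_{\min}(GG')$ is bounded, uniformly for $k\le K/2$ and large $K$ (Halko, Martinsson and Tropp (2011), Proposition A.3; the case $k=1$ is elementary).
\item[(c)] If $k\to\infty$ and $\sqrt{k/K}\to h\in[0,1]$, the empirical spectral distribution of $\{GG'-(k+K)I_k\}/\sqrt{kK}$ converges weakly in probability to
$$
\pi_h(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+h^2+hx)}\,dx,\qquad|x|<2
$$
(Marchenko and Pastur (1967); Bai and Yin (1988) for $h=0$). This law has mean $-h$, and $\int(w+w^{-1}-x)^{-1}\pi_h(dx)=w/(1+hw)$ for $0<w<1$.
\end{itemize}

\noindent{\it Part 1.}\quad
Since $m/r\to0$, fact (a) gives $\max_k|\mu_k-b|\le(2+\EE)\kappa$, and (c) gives $\mu_m\ge b+(2-\EE)\kappa$. The matrix $B=Z_1'\Theta Z_1=X'X-Z'Z$ is positive semidefinite of rank $m$. Hence $l_m\ge\mu_m$ and
\begin{equation}
\label{interlace}
\mu_j\le l_j\le\mu_{j-m},\qquad m<j\le m+r.
\end{equation}
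This proves the assertions on the eigenvalues. Summing (\ref{interlace}) and using $np-mb=\kappa^2+m^2$, we get
\begin{equation}
\label{vbound}
\kappa^2|v-1|\le|\tr(ZZ')-np|+m^2+m\max_k|\mu_k-b|\le\NN m\kappa.
\end{equation}
For $k=\lfloor(m+r)/2\rfloor$, fact (b) applied to a submatrix gives $\mu_k\ge\max(n,p)/\NN$. Since $\kappa^2v\ge(k-m)\mu_k$, we obtain $1/v\le\NN$.

\medskip
\noindent{\it Part 2.}\quad
Put $y_k=(l_k/v-b)/\kappa$ for $1\le k\le m+r$, and $y_0=w_0+w_0^{-1}\in(2,3)$. Since $b/\kappa^2\le2/r$, (\ref{vbound}) gives
\begin{equation}
\label{ybound}
|vy_k-(l_k-b)/\kappa|=b|v-1|/\kappa\le\EE.
\end{equation}
Let $\beta_i$ be the $i$th eigenvalue of $B$. The ratio $\beta_i/\theta_i$ lies between the extreme eigenvalues of $Z_1Z_1'$. By (a) and (b),
\begin{equation}
\label{beta}
(1+\EE)^{-1}\le\beta_i/(\kappa s_i)\le1+\EE.
\end{equation}
Weyl's inequality on the row space of $Z$ gives $|l_i-b-\beta_i|\le(2+\EE)\kappa$. Now $w_i+w_i^{-1}=\max(y_i,y_0)$. Hence $1/w_i\le(1+\EE)(s_i+3)$. Conversely $y_i\le1+1/w_i$, so
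$$
s_i+3\le(1+\EE)(6+1/w_i)\le(7+\EE)/w_i.
$$

\medskip
\noindent{\it Part 3.}\quad
Let ${\cal G}$ be the event that $\max_k|\mu_k-b|\le(2+\epsilon)\kappa$ and $|\tr(ZZ')-np|\le\epsilon\kappa r$. By (\ref{vbound}) and (\ref{ybound}), we can fix $\epsilon>0$ so that eventually, on ${\cal G}$,
$$
|y_j|\le\bar y:=(2+y_0)/2\qquad(m<j\le m+r).
$$
By (a) and the chi-square tail bound, $\Pr({\cal G}^c)\le Ce^{-cr}$ for some $c>0$.

Let $J$ be the maximum of $1$ and the ratios $y_i/(y_i-y_{m+1})$ over the active $i$. For such $i$,
$$
\frac{\kappa v}{l_i-l_{m+1}}=\frac1{y_i-y_{m+1}}\le\frac J{y_i}\le Jw_i.
$$
On ${\cal G}$ we have $J\le C$. In general $l_{m+1}\ge\kappa^2v/r$, which gives
$$
J\le1+\frac{|y_{m+1}|}{y_m-y_{m+1}}\le1+\NN\frac r\kappa t_*.
$$
By (\ref{gap}), $\|t_*\|_{3/2}\le Cm\kappa$. H\"older's inequality then gives $\|J1_{{\cal G}^c}\|_{4/3}\le Cr^2\Pr({\cal G}^c)^{1/24}\to0$. Thus $\|J\|_{4/3}\le C$.

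Let $\widehat\pi$ be the empirical distribution of $y_{m+1},\ldots,y_{m+r}$, and put $h=r/\kappa$. By the definition of $v$, its mean is exactly $-h$. For active $i$,
$$
\rho_i=-r+\frac{rz_i}\kappa\int\frac{\widehat\pi(dx)}{y_i-x},\qquad
\kappa w_i=-r+\frac{rz_i}\kappa\int\frac{\pi_h(dx)}{y_i-x}.
$$
The two measures have the same mass and the same mean. Therefore
\begin{equation}
\label{rho}
\rho_i-\kappa w_i=\frac{rz_i}{\kappa y_i^3}\int\frac{x^2y_i}{y_i-x}\,(\widehat\pi-\pi_h)(dx).
\end{equation}
By (\ref{interlace}), $\sum_{j\le m+r}|l_j-\mu_j|\le\NN m\kappa$. Together with (\ref{ybound}), (a) and (c), this bounds the Wasserstein distance of order one between $\widehat\pi$ and $\pi_h$ by $\EE$. The integrands in (\ref{rho}) are uniformly Lipschitz on $[-\bar y,\bar y]$, so the integral is at most $\EE$ on ${\cal G}$. On ${\cal G}^c$ it is at most $\NN J$. Since $\NN1_{{\cal G}^c}$ is of type $\EE$ and $1/y_i\le w_i$, the proof is complete.

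\subsection{Proof of Lemma \ref{lem:vectors}}
Let $\Pi$ project onto the right singular vectors of $X$ belonging to the nonzero $l_j$. Then $PX=X\Pi$. Since $B=X'AX$, we have $Y=\tr(\Pi B)$. The range of $\Pi$ lies in the row space of $Z$, so
$$
\|\Pi B\|\le\|\Pi(X'X-bI_n)\|+\|\Pi(Z'Z-bI_n)\|\le\NN\kappa.
$$
Computing the trace in an eigenbasis of $B$ gives $Y\le\sum_i\min(\beta_i,\NN\kappa^2/\beta_i)$. By (\ref{beta}), this is the bound for $Y$.

Next we show $\|PAX\|\le\NN\sqrt q$. If $\nu\le4q$, use $AX=X-\Sigma^{-1/2}Z$ and $\|PX\|^2=l_{m+1}\le\mu_1\le\NN q$. If $\nu>4q$, use $X'PAX=\Pi B$ and $l_p\ge\mu_p\ge\nu/\NN$, which follows from (b).

Let $U=(e_1,\ldots,e_m)$ and $K=PU\Theta\Lambda^{-1/2}$. Then $PAX=KZ_1$, so $\|K\|^2\le\NN q/\nu$. The matrix $M=\Theta^{-1/2}K'K\Theta^{-1/2}$ has the same nonzero eigenvalues as $PAP$, and
$$
0\le M\le\Theta=\frac\kappa\nu\diag(s_i),\qquad
M\le\NN\frac q\nu\Theta^{-1}=\NN\frac\kappa\nu\diag(1/s_i).
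$$
Split the coordinates according to $s_i\le1$ or $s_i>1$. A positive semidefinite matrix partitioned into two blocks is at most twice its block diagonal part. Hence $M\le\NN(\kappa/\nu)\diag(\omega_i)$. This proves the bounds for $\alpha=\tr M$ and $Q=\tr M^2$.

Now suppose $q\le\nu$. Put $\zeta_i=(I_p-UU')ZZ'e_i$. Then
\begin{equation}
\label{column}
(S-n\lambda_iI_p)e_i=\sqrt{\lambda_i}\,\bigl\{\zeta_i+U\Lambda^{1/2}(Z_1Z_1'-nI_m)U'e_i\bigr\}.
\end{equation}
We have $\|PU\Lambda^{1/2}\|\le\|K\|+1\le\NN$ and $\|Z_1Z_1'-nI_m\|\le\NN\sqrt{nm}\le\EE\kappa$. Also $|n\lambda_i-b|\le n\theta_i+\kappa$, so $|l_j-n\lambda_i|\le(1+\EE)\kappa(s_i+3)$ for every $j$. Multiplying (\ref{column}) by $P$ gives
\begin{equation}
\label{angle}
(1+\EE)(s_i+3)\|Pe_i\|\ge\sqrt{\lambda_i}\,\bigl(\|P\zeta_i\|/\kappa-\EE\bigr).
\end{equation}

The variable $\|\zeta_i\|^2$ is a product of independent $\chi^2_n$ and $\chi^2_q$ variables, so $\|\zeta_i\|/\kappa\to1$ in probability. Let $\bar\zeta_i=\zeta_i/\|\zeta_i\|$. Conditioning on the $i$th row of $Z$ shows that $\bar\zeta_i'S\bar\zeta_i\sim\chi^2_{q+n-1}$, which is $b+o_P(\kappa)$. On the other hand, part 1 of Lemma \ref{lem:values} gives
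$$
\bar\zeta_i'S\bar\zeta_i\ge l_p\|P\bar\zeta_i\|^2+l_m(1-\|P\bar\zeta_i\|^2)
\ge b+\kappa\bigl(2-4\|P\bar\zeta_i\|^2-\EE\bigr).
$$
Hence $\|P\bar\zeta_i\|^2\ge1/2-o_P(1)$, uniformly in $i$ and $\Theta$. By (\ref{angle}), for every $\epsilon>0$, the inequalities
$$
v\ge1-\epsilon,\qquad
M_{ii}=\frac{\theta_i}{\lambda_i}\|Pe_i\|^2\ge(1-\epsilon)\frac{\theta_i}{2(s_i+3)^2}
$$
hold with probability tending to one, uniformly in $i$ and $\Theta$. Since $Q\ge\sum_iM_{ii}^2$ and $\theta_i^2=\gamma s_i^2$, the lower bound follows by taking expectations term by term.

\end{document}
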